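# Damping by the Switching Variables: Global Pose Synchronization on SE(3) over Trees Without Auxiliary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies where the damping in hybrid pose synchronization can come from, for heterogeneous, fully actuated rigid bodies interacting over a tree. We show that two objects introduced for other purposes can supply it: the off-diagonal block $b$ of the weighting matrix and the scalar switching variable of each edge. We first remove the linear velocity measurements and keep the gyroscopes. If the edges share admissible parameters, the bodies then synchronize globally, about their uniformly moving center of mass, if and only if $b^\top s\neq0$. Here $s$ is the velocity that the switching screw gives to the landmark centroid. We then remove the gyroscopes as well and shift each switching variable by a polynomial in the relative pose, of degree at most 39 for every network size. If one body measures its absolute pose, almost every choice of the polynomials gives global asymptotic stability for all masses and inertias at once. With no absolute measurement, the bodies reach synchronized rest about their center of mass exactly when their total angular momentum is zero.

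## 1. Introduction

Pose synchronization of rigid bodies is a basic coordination task for spacecraft and aerial vehicles. The topology of $\mathrm{SO}(3)$ prevents continuous time-invariant feedback from achieving global asymptotic stability (GAS), which has motivated hybrid designs (Mayhew and Teel, 2013). Wang and Tayebi (2022) compose the error with a one-parameter subgroup whose parameter, the *switching variable*, both flows and jumps. Boughellaba and Tayebi (2026) used this construction for attitude synchronization on trees, and Tayebi et al. (2026) used a vector-valued version for attitude games. Lin et al. (2026) obtained global pose synchronization on trees and allowed the non-block-diagonal weighting matrices that landmarks produce.

In these works the switching variables remove undesired equilibria, while damping has a separate source. That source is either a velocity sensor or an auxiliary system of the kind developed by Tayebi (2008) and Abdessameud and Tayebi (2009); see Afshari et al. (2026) for a recent instance. The velocity-free scheme of Lin et al. (2026) needs the absolute pose of each of the $N$ bodies, and its controller state has dimension $8N-1$.

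A flowing switching variable, however, already dissipates energy. In addition, the off-diagonal block of the weighting matrix acts as a lever arm that converts translation into rotation. We ask whether these two effects can replace the velocity sensors and the auxiliary system.

Damping through a dynamic extension is classical (Ortega et al., 1994). For linear networks, the propagation of damping is characterized by invariant subspaces and eigenvectors (van der Schaft and Maschke, 2013; Koerts et al., 2016). Here there are fewer dampers than degrees of freedom, and undamped nonlinear motions of every amplitude must be excluded without knowing the inertias.

*Contributions:* All results concern fully actuated bodies, tree graphs, and parameters that are admissible in the sense of Section 4.

1. We delete the linear velocity terms from the design of Lin et al. (2026), add no state, and give a necessary and sufficient condition for GAS. For common edge parameters it is $b^\top s\ne0$. Their screw has $s=0$ and fails the test, but an arbitrarily small change passes it whenever $b\neq0$.
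2. For common edge parameters, bounded degrees, and uniformly bounded inertias and gains, the local rate of the leaderless scheme is at least of the order of the algebraic connectivity $\lambda$. As $\lambda\to0$, their full-velocity law has no better order.
3. We obtain GAS with no velocity measurement, one absolute pose, and $N$ scalar controller states. For this, each switching variable is shifted by a generic polynomial. The dimension count follows the tradition of generic observability (Aeyels, 1981; Sauer et al., 1991). An additional reduction to rigid clusters makes the degree independent of $N$, and the exceptional set is independent of the inertias.

Sections 2 and 3 give the setting, and Section 4 constructs the potential functions. Sections 5 and 6 treat the schemes with and without gyroscopes. Section 7 gives an example. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notations and the group SE(3)

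We write $y^\times z=y\times z$. A pose $X\in\mathrm{SE}(3)$ and a velocity $\xi=\mathrm{col}(\omega,v)$ are represented by

$$
X=\begin{bmatrix}R&p\\0&1\end{bmatrix},\quad
\xi^\wedge=\begin{bmatrix}\omega^\times&v\\0&0\end{bmatrix},\quad
\mathrm{Ad}_X=\begin{bmatrix}R&0\\p^\times R&R\end{bmatrix},\quad
\mathrm{ad}_\xi=\begin{bmatrix}\omega^\times&0\\v^\times&\omega^\times\end{bmatrix}.
$$

The gradient $\nabla\varphi(X)\in\mathbb R^6$ of a function $\varphi$ is defined by $\xi^\top\nabla\varphi(X)=\frac{d}{d\epsilon}\varphi(X\exp(\epsilon\xi^\wedge))|_{\epsilon=0}$. "Null" and "almost every" refer to Lebesgue measure.

### 2.2 Graph theory

Each edge $k$ has a positive end $i$ and a negative end $j$, and its relative pose is $\bar X_k=X_j^{-1}X_i$. The incidence matrix $B$ has $B_{ik}=1$ and $B_{jk}=-1$. The block matrix $\bar B$ has $\bar B_{ik}=I_6$ and $\bar B_{jk}=-\mathrm{Ad}_{\bar X_k}^{-\top}$. All other entries vanish.

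On a tree both matrices are injective, even after the rows of one vertex are deleted. This follows by removing leaves one at a time. Scalar matrices such as $B$ act blockwise on stacked vectors.

### 2.3 Hybrid systems framework

We use hybrid systems as in Goebel et al. (2012). The *hybrid basic conditions* hold if the flow and jump sets are closed, the flow map is continuous, and the jump map is outer semicontinuous, locally bounded and nonempty on the jump set. Under these conditions their Propositions 6.10 and 6.21 give two facts.

- Suppose that flow is possible from every state outside the jump set and that jumps stay in the state space. Then every bounded maximal solution is complete.
- A bounded complete solution converges to its $\omega$-limit set. From each point of that set starts a complete solution that remains in it.

## 3. Problem statement

The bodies $i=1,\dots,N$ obey

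$$
\dot X_i=X_i\xi_i^\wedge,\qquad \mathbb I_i\dot\xi_i=\mathrm{ad}_{\xi_i}^\top\mathbb I_i\xi_i+u_i,\tag{1}
$$

where $\mathbb I_i=\mathrm{blkdiag}(J_i,m_iI_3)$ is symmetric, positive definite and unknown. The second equation is equivalent to

$$
\tfrac{d}{dt}\big(\mathrm{Ad}_{X_i}^{-\top}\mathbb I_i\xi_i\big)=\mathrm{Ad}_{X_i}^{-\top}u_i.\tag{2}
$$

**Assumption 1.** The interaction graph is a tree, in one of two settings.

- *Free:* the vertices are the $N\ge2$ bodies.
- *Anchored:* there is also a vertex $0$, with $X_0\equiv I_4$, which is the negative end of one edge to body 1. Its rows are deleted from $B$ and $\bar B$.

Thus only body 1 measures its absolute pose in the anchored setting, and no body does in the free setting. Assumption 1 holds throughout. The objective is global synchronization with one scalar switching variable per edge and no other controller state.

## 4. Potential function design

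### 4.1 Potential function with a general screw

Let

$$
\mathbb A=\begin{bmatrix}A&b\\b^\top&d\end{bmatrix}\succ0,\qquad c=b/d,\qquad W=A-bb^\top/d.
$$

When $\mathbb A$ comes from landmarks, $c$ is their weighted centroid. Following Wang and Tayebi (2022) and Lin et al. (2026), put

$$
V(X)=\tfrac12\mathrm{tr}\big((I_4-X)\mathbb A(I_4-X)^\top\big),\qquad
U(X,\theta)=V\big(X\exp(\theta u_c^\wedge)\big)+\tfrac\gamma2\theta^2,
$$

with $\gamma>0$. Every screw with a unit rotational part can be written as

$$
u_c=\mathrm{col}(a,\;s-a\times c),\qquad \|a\|=1,\quad s\in\mathbb R^3.
$$

Lin et al. (2026) take $s=0$. Let $\ell(\theta)$ be the image of the point $c$ under $\exp(\theta u_c^\wedge)$. Then $\ell(0)=c$, $\ell'(\theta)=\exp(\theta a^\times)s$, and

$$
U(X,\theta)=\mathrm{tr}\big(W(I_3-R\exp(\theta a^\times))\big)+\tfrac d2\|p+R\ell(\theta)-c\|^2+\tfrac\gamma2\theta^2.\tag{3}
$$

For a finite nonempty set $\Theta\subset[-\pi,\pi]\setminus\{0\}$, let $\theta_{\max}=\max_{\theta'\in\Theta}|\theta'|$ and

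$$
\mu(X,\theta)=U(X,\theta)-\min_{\theta'\in\Theta}U(X,\theta').
$$

Let $\Delta^*$ be the minimum, over the unit eigenvectors $v$ of $W$, of

$$
\Delta(v)=\mathrm{tr}\,W-a^\top Wa-2v^\top Wv\,\big(1-(a^\top v)^2\big).
$$

We call the parameters $(\mathbb A,a,s,\gamma,\Theta,\delta)$ *admissible* if

$$
0<\delta<\Big(\frac{4\Delta^*}{\pi^2}-\gamma-d\|s\|^2\Big)\frac{\theta_{\max}^2}{2}.\tag{4}
$$

If the largest eigenvalue of $W$ is simple, some $a$ gives $\Delta^*>0$ (Berkane and Tayebi, 2017, Proposition 2). The parameters of Lin et al. (2026, Lemma 3) satisfy (4), and still do when $s$ is small but nonzero.

**Lemma 1.** *The critical points of $U$ are $(I_4,0)$ and the points $(X,0)$ where $R$ is a half-turn about an eigenvector of $W$ and $p=(I_3-R)c$. For admissible parameters, $\mu>\delta$ at each of the latter points.*

*Proof.* See Appendix A.

### 4.2 Shifted switching variables

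From now on each edge has admissible parameters, indicated by a subscript $k$. It also has a polynomial $h_k$ in the entries of $X$, with $h_k(I_4)=0$. We use the edge potential $U_k(\bar X_k,\eta_k)$, where

$$
\eta_k=\theta_k-h_k(\bar X_k).
$$

Let $w_k$ and $g_k$ be the gradients of $U_k$ in its first and second arguments. With $w_k$, $g_k$ and $\mu_k$ evaluated at $(\bar X_k,\eta_k)$, the feedback is

$$
\begin{aligned}
u_i&=-\sum_k\bar B_{ik}\big(w_k-g_k\nabla h_k(\bar X_k)\big)-\mathrm{col}(K_i\omega_i,0),\\
\dot\theta_k&=-k_\theta g_k,\\
\theta_k^+&\in h_k(\bar X_k)+\arg\min_{\theta'\in\Theta_k}U_k(\bar X_k,\theta'),
\end{aligned}\tag{5}
$$

where $k_\theta>0$ and $K_i=K_i^\top\succeq0$. The system may flow when $\mu_k\le\delta_k$ for all $k$. A jump resets one edge with $\mu_k\ge\delta_k$. The positive end of edge $k$ integrates $\theta_k$ and sends it to the negative end, so the law is distributed.

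Since $\mathrm{Ad}_{X_j}^{-\top}\mathrm{Ad}_{\bar X_k}^{-\top}=\mathrm{Ad}_{X_i}^{-\top}$, an edge makes opposite contributions to (2) at its two ends. In the free setting the center of mass therefore moves uniformly. We then always use the inertial frame that moves with it, which leaves (1) and (5) unchanged and restricts the state space to

$$
\sum_i m_ip_i=\sum_i m_i\dot p_i=0.
$$

In both settings the target is the compact set

$$
\mathcal A=\{\bar X_k=I_4,\ \theta_k=0,\ \xi_i=0\ \text{ for all }k,i\}.
$$

It is the zero set of the energy $E=\sum_kU_k(\bar X_k,\eta_k)+\frac12\sum_i\xi_i^\top\mathbb I_i\xi_i$. Call a solution *lossless* if it flows for all $t\geq0$ without jumps and has $g_k\equiv0$ and $K_i\omega_i\equiv0$ for all $k,i$.

**Lemma 2.** *For the closed loop (1), (5), the set $\mathcal A$ is stable. Every maximal solution is bounded and complete and has finitely many jumps. A lossless solution starts from each point of its $\omega$-limit set.*

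*Proof.* See Appendix B.

## 5. Hybrid pose synchronization without linear velocity measurements

In this section $h_k=0$ and $K_i\succ0$. Then (5) is the basic hybrid law of Lin et al. (2026), with their gain $k_X$ absorbed into $U_k$ and all velocity terms replaced by the torque $-K_i\omega_i$. Define

$$
\mathbf M=\mathrm{diag}(m_i),\qquad \mathbf D=\mathrm{diag}(d_k),\qquad \mathbf L=\mathbf DB^\top\mathbf M^{-1}B,
$$

$$
Z_k=\{y\in\mathbb R^3:\ b_k\times y=0,\ s_k^\top y=0\}.
$$

At synchronization, a force in $Z_k$ neither turns the bodies nor moves $\theta_k$.

**Theorem 1.** *Let $h_k=0$ and $K_i\succ0$, in either setting. The set $\mathcal A$ is GAS if and only if $\mathbf L\otimes I_3$ has no eigenvector $F=(F_k)$ with $F_k\in Z_k$ for all $k$. If such an eigenvector exists, every neighborhood of $\mathcal A$ contains a nonconstant periodic solution.*

*Proof.* See Appendix C.

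**Corollary 1.** *Under the hypotheses of Theorem 1, the following statements hold.*

1. *Suppose that all edges have the same $b$ and $s$. Whatever the masses and inertias, $\mathcal A$ is GAS if and only if $b^\top s\neq0$.*
2. *In the free setting, suppose that all $s_k=0$ and that any three or fewer of the vectors $b_k$ are linearly independent. Then $\mathcal A$ is GAS for all masses and inertias if and only if $N\ge3$ and no vertex is adjacent to four or more leaves.*

*Proof.* See Appendix D.

In statement 1 the lever arm passes two components of each force to the gyroscopes, and the switching variable absorbs the third. A common block-diagonal $\mathbb A$ never works. Statement 2 shows when edge-dependent landmarks allow the original screw to be kept.

We next quantify the convergence. Let $\lambda$ be the algebraic connectivity of the tree, which is the smallest eigenvalue of $B^\top B$. We linearize in the coordinates $(\bar X_k,\theta_k,\xi_i)$, in which $\mathcal A$ is a point.

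**Theorem 2.** *Consider the free setting with $h_k=0$, $K_i\succ0$, and common edge parameters satisfying $b^\top s\ne0$.*

1. *Every eigenvalue of the linearization at $\mathcal A$ has real part at most $-\kappa_1\lambda$. In particular, $\mathcal A$ is locally exponentially stable.*
2. *If $\lambda\le\kappa_0$, there is an eigenvalue in $(-\kappa_2\lambda,0)$. This also holds for the law of Lin et al. (2026), whose damping is $-K_\xi\xi_i-K_e\sum_{j\sim i}(\xi_i-\xi_j)$ with fixed symmetric $K_\xi,K_e\succ0$.*

*The constants $\kappa_0,\kappa_1,\kappa_2>0$ do not depend on $N$. They depend only on the edge parameters, the gains $k_\theta,K_\xi,K_e$, the maximum degree, and positive upper and lower bounds on $m_i,J_i,K_i$.*

*Proof.* See Appendix E.

**Remark 1.** The exponential estimate is not global. In the free setting, the angular momentum

$$
\Pi=\sum_i\big(R_iJ_i\omega_i+m_i\,p_i\times\dot p_i\big)
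$$

satisfies $\dot\Pi=-\sum_iR_iK_i\omega_i$. The Cauchy–Schwarz inequality and (7) below give $\|\Pi(t)-\Pi(0)\|^2\le tE(0)\sum_i\|K_i\|$. Scaling positions and linear velocities by $\rho$ produces states with $E(0)$ and $\|\Pi(0)\|$ both of order $\rho^2$. From these states, reaching $\{E\le1\}$ takes a time at least of order $\rho^2$.

## 6. Hybrid pose synchronization without velocity measurements

Now let $K_i=0$, so that the switching variables are the only dampers. Let $x_1,\dots,x_{12}$ be the entries of the first three rows of $X-I_4$, and take

$$
h_k(X)=\sum_{l=1}^{12}\sum_{r=1}^{39}\alpha_{klr}\,x_l^{\,r}.\tag{6}
$$

**Theorem 3.** *Fix the tree and admissible edge parameters, and let $K_i=0$. There is a null set $\mathcal N$ of coefficient vectors $\alpha=(\alpha_{klr})$ such that the following statements hold for every $\alpha\notin\mathcal N$, every $k_\theta>0$, and all masses and inertias.*

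1. *In the anchored setting, $\mathcal A$ is GAS.*
2. *In the free setting, $\mathcal A$ is stable, and a maximal solution converges to $\mathcal A$ if and only if $\Pi=0$ initially. In particular, bodies released from rest at arbitrary poses synchronize.*

*Proof.* See Appendix F.

The coefficients may be drawn independently and uniformly from an arbitrarily small interval, without knowledge of $N$ or of the bodies. The shift cannot simply be omitted. For $h_k=0$ and the parameters of Lin et al. (2026), the periodic solutions of Theorem 1 persist when $K_i=0$.

The off-diagonal block also yields exponential convergence for typical bodies.

**Proposition 1.** *Consider the anchored setting with $K_i=0$, shifts (6), and common edge parameters with $b\ne0$ and $s=0$. For almost all masses and inertias, the GAS equilibrium of Theorem 3 is locally exponentially stable for almost every $\alpha$.*

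*Proof.* See Appendix G.

## 7. Example

Lin et al. (2026) simulate six bodies with

$$
A=\mathrm{diag}(3,4,6),\quad b=\mathrm{col}(0,1,0),\quad d=9,\quad \gamma=10/\pi^2,\quad \Theta=\{\pm0.9\pi\},\quad \delta=0.21,
$$

and an axis for which $\Delta^*=140/53$. With their choice $s=0$, gyroscope damping leaves an undamped oscillation along $b$. Now take $s=0.02\,b$. The right side of (4) exceeds $0.214$, so the parameters remain admissible, and Corollary 1 gives GAS.

For the same six bodies, their velocity-free controller has dimension 47 and uses six absolute poses. The anchored controller of Theorem 3 has dimension 6 and uses one. These statements concern stability and controller size; we have not compared transients numerically.

## 8. Conclusion

On a tree, the switching variables can damp the network as well as remove its undesired equilibria. With gyroscopes and common edge parameters, the exact requirement is $b^\top s\neq0$. With one absolute pose and a generic polynomial shift of fixed degree, no velocity sensor is needed for any inertias.

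Two questions remain open. We give neither an explicit coefficient vector for Theorem 3 nor a rate that is uniform in the inertias. We also do not know whether an unshifted potential with a suitable screw gives GAS without gyroscopes for almost all inertias.

## Appendix

### A. Proof of Lemma 1

The gradient of $U$ in $X$ vanishes exactly when $X\exp(\theta u_c^\wedge)$ is critical for $V$. At such a point $\partial_\theta U=\gamma\theta$. The critical points of $U$ are therefore those of $V$, with $\theta=0$. By (3), these are the poses where $p+Rc-c=0$ and $WR$ is symmetric. Since $W\succ0$, symmetry means that $R$ is the identity or a half-turn about an eigenvector $v$ of $W$.

In the second case $WR=2(v^\top Wv)vv^\top-W$, and Rodrigues' formula gives

$$
U(X,0)-U(X,\theta')=2\sin^2(\theta'/2)\,\Delta(v)-\tfrac d2\|\ell(\theta')-c\|^2-\tfrac\gamma2\theta'^2.
$$

Take $\theta'\in\Theta$ with $|\theta'|=\theta_{\max}$. We have $|\sin(\theta'/2)|\ge|\theta'|/\pi$ and $\|\ell(\theta')-c\|\le|\theta'|\,\|s\|$. By (4), the difference exceeds $\delta$. ∎

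### B. Proof of Lemma 2

The functions $\mu_k$ are continuous and the sets $\Theta_k$ are finite, so the hybrid basic conditions hold. The complement of the jump set is open and lies in the flow set.

The body velocity of $\bar X_k$ is the $k$th block of $\bar B^\top\xi$, and $\mathrm{ad}_{\xi_i}\xi_i=0$. Hence, along flows,

$$
\dot E=-k_\theta\sum_kg_k^2-\sum_i\omega_i^\top K_i\omega_i.\tag{7}
$$

Each jump lowers $E$ by at least $\min_k\delta_k$.

A bound on $E$ bounds the $\xi_i$ and $\eta_k$, then the $\bar X_k$ by (3), and then the $\theta_k$ and $X_i$. Thus $E$ has compact sublevel sets. This gives stability, boundedness and finiteness of the number of jumps. Completeness follows from Section 2.3.

Finally, $E$ is constant on an $\omega$-limit set. A complete solution inside that set cannot jump, and by (7) it is lossless. ∎

### C. Proof of Theorem 1

For edge $k$ with positive end $i$ and negative end $j$, set

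$$
r_{ik}=R_i\ell_k(\theta_k),\qquad r_{jk}=R_jc_k,\qquad f_k=d_k(p_i+r_{ik}-p_j-r_{jk}).
$$

Define $\sigma_k$ by requiring that the trace term of $U_k$ have derivative $y^\top\sigma_k$ under $R_i\mapsto\exp(\epsilon y^\times)R_i$. Differentiating (3) gives the flow in the inertial frame:

$$
\begin{aligned}
\mathbf M\ddot p&=-Bf,\\
\tfrac d{dt}(R_iJ_i\omega_i)&=-\sum_kB_{ik}(\sigma_k+r_{ik}\times f_k)-R_iK_i\omega_i,\\
g_k&=\gamma_k\theta_k+(R_ia_k)^\top\sigma_k+(R_i\ell_k'(\theta_k))^\top f_k.
\end{aligned}\tag{8}
$$

In the last line, $i$ is the positive end of $k$.

*Sufficiency.* On a lossless solution, $R_i$, $\theta_k$, $\sigma_k$ and $r_{ik}$ are constant. Hence $\ddot f=-\mathbf Lf$. Since $\mathbf L$ is similar to a positive definite matrix, $f$ is a finite sum of sinusoids with time average zero. Averaging the second line of (8) gives $B\sigma=0$, so $\sigma=0$. Averaging the third line then gives $\theta=0$.

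Because $\sigma_k=0$, each relative attitude $\bar R_k$ is the identity or a half-turn about an eigenvector of $W_k$. Suppose that it is a half-turn. As $f_k$ has average zero, the relative position $\bar p_k(t)$ has average $(I_3-\bar R_k)c_k$.

For fixed $\bar R_k$ and $\theta'$, the difference $U_k(\bar X_k,0)-U_k(\bar X_k,\theta')$ is affine in $\bar p_k$. Its time average is therefore its value at an undesired critical point. By Lemma 1, this exceeds $\delta_k$ for some $\theta'\in\Theta_k$. The solution would then leave the flow set, a contradiction.

All attitudes thus agree, and we may rotate the inertial frame so that $R_i=I_3$. The second line of (8) becomes $\sum_kB_{ik}(c_k\times f_k)=0$, so $c_k\times f_k=0$. The third becomes $s_k^\top f_k=0$. Hence $f_k(t)\in Z_k$ for all $t$, and the same holds for every sine and cosine coefficient of $f$.

Each nonzero coefficient is an eigenvector of $\mathbf L\otimes I_3$, so the hypothesis gives $f\equiv0$. Then $B^\top p\equiv0$, which implies $p\equiv0$ in both settings. Every lossless solution therefore lies in $\mathcal A$, and Lemma 2 gives GAS.

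*Necessity.* Let $\mathbf LF=\nu^2F$ with $F\ne0$, $\nu>0$ and $F_k\in Z_k$. Put

$$
R_i=I_3,\qquad\theta_k=0,\qquad p(t)=\epsilon\nu^{-2}\cos(\nu t)\,\mathbf M^{-1}BF.
$$

Then $f=\epsilon\cos(\nu t)F$, and (8) holds with $g=0$. In the free setting, $\sum_i m_ip_i=0$. For small $\epsilon$ we have $\mu_k\le E<\delta_k$, so this periodic solution stays in the flow set. It tends to $\mathcal A$ as $\epsilon\to0$. ∎

### D. Proof of Corollary 1

*Statement 1.* The common subspace $Z$ is trivial exactly when $b^\top s\neq0$. If it is nontrivial, the tensor product of an eigenvector of $\mathbf L$ with a nonzero element of $Z$ violates the condition of Theorem 1.

*Statement 2.* Here $Z_k=\mathbb Rb_k$. If $N=2$, then $F=b_1$ violates the condition.

Suppose that four leaves share a neighbor, and label their edges by the leaves. Choose a nontrivial relation $\sum_l\beta_lb_l=0$ and masses $m_l=d_l$. Put $y_l=\beta_lb_l/d_l$ at these leaves and $y_i=0$ elsewhere. Then $F=\mathbf DB^\top y$ satisfies $\mathbf LF=F\neq0$ and $F_k\in Z_k$.

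Conversely, let $N\ge3$, and let $\mathbf LF=\nu^2F\ne0$ with $F_k\in Z_k$. With $y=\nu^{-2}\mathbf M^{-1}BF$, we have

$$
F_k=d_k(y_i-y_j),\qquad \nu^2m_iy_i=\sum_kB_{ik}F_k.\tag{9}
$$

Put $n_k=y_i\times F_k=y_j\times F_k$. Crossing the second equation with $y_i$ gives $Bn=0$, so $n=0$. This is the familiar proportionality of eigenvectors on a tree (compare Fiedler, 1975).

Let $S$ be a connected component of $\{i:y_i\neq0\}$. Since $n=0$, all $y_i$ with $i\in S$, and all $F_k$ on edges meeting $S$, lie on one line. The $b_k$ are pairwise nonparallel, so at most one such edge has $F_k\ne0$.

By (9), every vertex of $S$ meets an edge with $F_k\ne0$. Hence $|S|\le2<N$, and some edge leaves $S$. Every edge leaving $S$ has $F_k\ne0$. It follows that $S$ is a single leaf.

Thus $y$ is supported on leaves. At the neighbor of a leaf in the support, (9) is a nontrivial linear relation among the $b_k$ of the adjacent leaf edges. There must be at least four of them. ∎

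### E. Proof of Theorem 2

The symbols $\lesssim$ and $\asymp$ hide constants of the kind allowed in the theorem. No jumps occur near $\mathcal A$, and $\lambda\le2$ on a tree.

Write $\bar R_k=\exp(\bar\phi_k^\times)$ and $G=\mathrm{tr}(W)I_3-W\succ0$. The quadratic part of (3) is the positive definite form

$$
\tfrac12(\bar\phi+\theta a)^\top G(\bar\phi+\theta a)+\tfrac d2\|\bar p+\bar\phi\times c+\theta s\|^2+\tfrac\gamma2\theta^2.
$$

With $\sigma=G(\bar\phi+\theta a)$, its gradients in $\bar p$, $\bar\phi$ and $\theta$ are

$$
f=d(\bar p+\bar\phi\times c+\theta s),\qquad\tau=\sigma+c\times f,\qquad g=\gamma\theta+a^\top\sigma+s^\top f.\tag{10}
$$

Stack these over the edges, and let $J$ and $K$ be block diagonal with blocks $J_i$ and $K_i$. On $\sum_i m_iv_i=0$, the linearization is

$$
\dot{\bar\phi}=B^\top\omega,\quad\dot{\bar p}=B^\top v,\quad J\dot\omega=-B\tau-K\omega,\quad\mathbf M\dot v=-Bf,\quad\dot\theta=-k_\theta g.
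$$

Zero is not an eigenvalue. At an equilibrium all $v_i$ agree and all $\omega_i$ agree, while $\sum_i m_iv_i=\sum_iK_i\omega_i=0$. So the velocities vanish, then $f$, $\tau$ and $g$ vanish, and hence the whole state does.

For an eigenvector with eigenvalue $z\neq0$, put $\phi=\omega/z$ and $p=v/z$. Then $\bar\phi=B^\top\phi$, $\bar p=B^\top p$, and

$$
z^2\mathbf Mp=-Bf,\qquad z(zJ+K)\phi=-B\tau,\qquad z\theta=-k_\theta g.\tag{11}
$$

Pairing these equations with $p$, $\phi$ and $\theta/k_\theta$ gives

$$
z^2\mathsf m+z\,\mathsf r+\mathsf q=0.\tag{12}
$$

Here $\mathsf m=p^*\mathbf Mp+\phi^*J\phi$ and $\mathsf r=\phi^*K\phi+\|\theta\|^2/k_\theta$. The Hessian form $\mathsf q$ satisfies $\mathsf q\asymp\|\bar\phi\|^2+\|\bar p\|^2+\|\theta\|^2$.

We use a weighted Poincaré inequality. If $P_i\succ0$ and $\sum_iP_iy_i=0$, then

$$
\sum_iy_i^*P_iy_i=\min_{y_0}\sum_i(y_i-y_0)^*P_i(y_i-y_0)\le\frac{\max_i\|P_i\|}{\lambda}\|B^\top y\|^2.\tag{13}
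$$

*Statement 1, real $z$.* By (12), $z<0$, $\mathsf r>0$ and $|z|\ge\mathsf q/\mathsf r$. Either $|z|\gtrsim1$, which suffices, or $K_i+zJ_i\succeq K_i/2$ for all $i$. In the latter case, summing the second equation of (11) gives $\sum_i(K_i+zJ_i)\phi_i=0$. By (13), $\mathsf r\lesssim\mathsf q/\lambda$. Hence $|z|\gtrsim\lambda$.

*Statement 1, nonreal $z$.* By (12), $\mathsf m>0$, $\mathrm{Re}\,z=-\mathsf r/(2\mathsf m)$ and $|z|^2=\mathsf q/\mathsf m$. We must show that $\mathsf m\lesssim\mathsf r/\lambda$, so we may assume $\mathsf r\le\mathsf m$. Then $\mathsf q\lesssim\mathsf m+\mathsf r$ gives $|z|\lesssim1$. From (11),

$$
\|\bar\phi\|+\|\theta\|+\|\sigma\|+\|g\|\lesssim\sqrt{\mathsf r},\qquad
\|\tau\|\le\frac{\|B\tau\|}{\sqrt\lambda}\lesssim|z|\sqrt{\mathsf r/\lambda}.
$$

Since $c^\top s\neq0$, we have $\|f_k\|\lesssim\|c\times f_k\|+|s^\top f_k|$. By (10), both terms are controlled by the quantities just estimated, and then so is $\bar p$. Therefore

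$$
\mathsf q\lesssim\mathsf r\,(1+|z|^2/\lambda).
$$

If $|z|^2\ge\lambda$, then $\mathsf m=\mathsf q/|z|^2\lesssim\mathsf r/\lambda$. Otherwise $\mathsf q\lesssim\mathsf r$, and (13) applied to $p$ gives the same conclusion.

*Statement 2.* For real $z$, regard the left side of (12) as a quadratic form $Q_z$ on real $(\phi,p,\theta)$ with $\sum_i m_ip_i=0$. A nonzero $z$ is an eigenvalue exactly when $Q_z$ is singular. Indeed, summing the force equations shows that the multiplier of the constraint vanishes.

The form $Q_0$ is positive semidefinite, and its kernel $\mathcal K$ consists of the common rotations. Enlarge $\mathcal K$ by one vector with $p=0$ and $\theta=0$, whose $\phi$ is a $\lambda$-eigenvector of $BB^\top\otimes I_3$. On unit vectors of the enlarged space,

$$
\mathsf m\lesssim1,\qquad\mathsf r\gtrsim1,\qquad\mathsf q\lesssim\lambda.
$$

Thus $Q_{-\kappa_2\lambda}$ is negative definite there, for a suitable $\kappa_2$ and all small $\lambda$. The $(\dim\mathcal K+1)$th smallest eigenvalue of $Q_z$ is positive at $z=0$ and negative at $z=-\kappa_2\lambda$. It vanishes in between.

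For the law of Lin et al. (2026), drop the constraint on $p$, include the common translations in $\mathcal K$, and use their damping matrix in $\mathsf r$. The same three bounds hold. ∎

### F. Proof of Theorem 3

The flow is real analytic, so lossless solutions are analytic in $t$. Call an edge *moving* if $\bar X_k$ is not constant along the solution. Let $\mathcal N$ be the set of $\alpha$ for which some choice of masses, inertias and $k_\theta$ admits a lossless solution with a moving edge. Steps 1–3 show that $\mathcal N$ is null. Consider such a solution, with $n\ge1$ moving edges.

*Step 1: the wrenches do not depend on $\alpha$.* For $r\ge1$, consider the set

$$
\{(X,\eta):\ \partial_\eta^rU_k=0,\ \partial_\eta^{r+1}U_k\ne0\}.
$$

By the implicit function theorem, it is a countable union of relatively open pieces. Each piece is the graph $\eta=\chi(X)$ of an analytic function on an open subset of $\mathrm{SE}(3)$. Fix these functions for all $k$ and $r$. They form a countable family that depends only on the $U_k$.

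Along the solution, $\partial_\eta U_k=g_k\equiv0$. Since $U_k(X,\cdot)$ is analytic and nonconstant, there is a least $r_k\ge1$ such that $\partial_\eta^{r_k+1}U_k$ does not vanish identically along it.

Nonzero analytic functions of $t$ have isolated zeros. We can therefore choose $t_0>0$ such that, on every moving edge, this derivative is nonzero and some entry $x_{l_k}(\bar X_k)$ has a nonzero time derivative. Near $t_0$ we then have $\eta_k=\chi_k(\bar X_k)$ for a member $\chi_k$ of the family. Because $g_k=0$, the wrench of a moving edge in (5) is

$$
w_k\big(\bar X_k,\chi_k(\bar X_k)\big).\tag{14}
$$

This expression does not involve $h_k$.

*Step 2: reduction to rigid clusters.* Deleting the moving edges splits the tree into $n+1$ clusters. Take as root the cluster of vertex $0$ in the anchored setting, and any cluster in the free setting. In each other cluster, choose as reference the body at which the moving edge toward the root is attached.

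Let $Y$ and $\zeta$ be the pose and velocity of a cluster's reference body. Its members satisfy $X_i=YC_i$ with constant $C_i$, and $\xi_i=\mathrm{Ad}_{C_i}^{-1}\zeta$. Their total momentum in (2) is $\mathrm{Ad}_Y^{-\top}\mathbb I_C\zeta$, where

$$
\mathbb I_C=\sum_i\mathrm{Ad}_{C_i}^{-\top}\mathbb I_i\,\mathrm{Ad}_{C_i}^{-1}\succ0.
$$

This matrix lies in the 10-dimensional space of matrices

$$
\begin{bmatrix}S&y^\times\\-y^\times&mI_3\end{bmatrix},\qquad S=S^\top,\quad y\in\mathbb R^3,\quad m\in\mathbb R.
$$

Sum (2) over each cluster that does not contain vertex $0$. The wrenches of the internal edges cancel, leaving only the wrenches (14). A cluster containing vertex $0$ is at rest. Near $t_0$, the clusters therefore obey a closed analytic differential equation.

Its coefficients and initial state are specified by 28 real parameters for each non-root cluster:

- the pose and velocity at $t_0$ (12 parameters);
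- the inertia $\mathbb I_C$ (10 parameters);
- the offset $C_i$, within the parent cluster, of the body to which it is attached (6 parameters).

In the free setting the root adds a velocity and an inertia, or 16 parameters. Its pose at $t_0$ can be taken as $I_4$ by left invariance. Choosing its reference body on a moving edge removes one offset. In both settings the parameters form a manifold of dimension at most $28n+10$, regardless of $N$.

*Step 3: dimension count.* A *pattern* consists of the set of moving edges, the root and reference bodies, and the functions $\chi_k$ and indices $l_k$. There are countably many patterns. Fix one.

Let $\mathcal P$ be the open set of parameters from Step 2 for which, at $t_0$, each moving edge has $\bar X_k$ in the domain of $\chi_k$ and $\frac d{dt}x_{l_k}(\bar X_k)\ne0$. Every point of $\mathcal P$ determines curves $\bar X_k(t)$ near $t_0$. Their derivatives at $t_0$ are smooth functions on $\mathcal P$ and do not involve $\alpha$.

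On a lossless solution $\theta_k=\eta_k+h_k(\bar X_k)$ is constant. Each moving edge therefore satisfies

$$
\frac{d^r}{dt^r}\Big[\chi_k(\bar X_k(t))+h_k(\bar X_k(t))\Big]_{t=t_0}=0,\qquad r=1,\dots,39.\tag{15}
$$

Regard (15) as 39 affine equations for the coefficients $\alpha_{k\,l_k\,1},\dots,\alpha_{k\,l_k\,39}$. Their matrix is invertible. To see this, let $P$ be a polynomial of degree at most 39 with $P(0)=0$. Suppose that the first 39 derivatives of $P(x(t))$ vanish at $t_0$, where $\dot x(t_0)\ne0$. Using $x$ as the local coordinate shows that the first 39 derivatives of $P$ vanish at $x(t_0)$. Hence $P=0$.

Thus $39n$ coordinates of $\alpha$ are smooth functions of the remaining coordinates and a point of $\mathcal P$. The coefficient vectors with this pattern lie in the smooth image of a manifold of dimension at most

$$
(\dim\alpha-39n)+(28n+10)<\dim\alpha.
$$

Such an image is null, and so is the union over all patterns. All masses and inertias are accounted for in $\mathcal P$, and $k_\theta$ does not appear. Hence $\mathcal N$ is null.

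*Step 4: convergence.* Let $\alpha\notin\mathcal N$. On every lossless solution the network is a single rigid cluster.

In the anchored setting this gives $\xi\equiv0$, so $\bar Bw=0$ and $w=0$. Together with $g=0$, this makes each $(\bar X_k,\eta_k)$ a critical point of $U_k$ with $\mu_k\le\delta_k$. By Lemma 1 it equals $(I_4,0)$, and then $\theta_k=h_k(I_4)=0$. Lemma 2 gives statement 1.

In the free setting, the total momentum $\sum_i\mathrm{Ad}_{X_i}^{-\top}\mathbb I_i\xi_i=\mathrm{col}(\Pi,0)$ is conserved by flows and jumps. It vanishes on $\mathcal A$, so $\Pi=0$ is necessary for convergence. If $\Pi=0$, every lossless solution starting in the $\omega$-limit set has $\mathrm{Ad}_Y^{-\top}\mathbb I_C\zeta=0$. Hence $\xi\equiv0$, and the preceding argument applies. ∎

### G. Proof of Proposition 1

Let $y_k=\mathrm{col}(\bar\phi_k,\bar p_k)$, and let $h_k'$ be the differential of $h_k$ at $I_4$. To first order $\eta_k=\theta_k-h_k'y_k$, and (10) holds with $\eta$ in place of $\theta$.

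Pairing as in Appendix E gives (12) with $\mathsf r=\|\theta\|^2/k_\theta$. Here $\mathsf q>0$, because $B$ is invertible. An eigenvalue with $\mathrm{Re}\,z\geq0$ must therefore be imaginary and nonzero, with $\theta=0$ and hence $g=0$.

Solving $g_k=0$ gives $\eta_k=\chi'y_k$ and $\mathrm{col}(\tau_k,f_k)=Hy_k$. The covector $\chi'$ and the Schur complement $H\succ0$ do not depend on $\alpha$. So $(\phi,p)$ is an eigenvector of the symmetric pencil

$$
\big(BB^\top\otimes H,\ \mathrm{blkdiag}(\mathbb I_i)\big),
$$

and it satisfies $(\chi'+h_k')y_k=0$ for all $k$.

Suppose that the pencil has simple spectrum. It then has finitely many eigenlines, each with some $y_k\ne0$. Since $h_k'$ ranges over all covectors as $\alpha$ varies, the last condition confines $\alpha$ to finitely many affine hyperplanes. Outside them the linearization is Hurwitz.

It remains to show that the spectrum is simple for almost all masses and inertias. The discriminant of the pencil is polynomial in these parameters, so one example suffices. Choose parameters that maximize the number of distinct eigenvalues, and suppose that an eigenspace $\mathcal E$ has dimension at least two.

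Its eigenvalue cannot split under small changes of the parameters. By first-order perturbation theory (Kato, 1976, Chapter II), every variation of the inertia form, restricted to $\mathcal E$, must be a scalar multiple of the inertia form. A variation whose restriction has rank at most one therefore vanishes on $\mathcal E$.

Rank-one variations of the $J_i$ show that $\phi=0$ on $\mathcal E$. Then $B\tau=0$, so $\tau=0$. Since $s=0$, the equation $g_k=0$ reads $(\gamma+a^\top Ga)\eta_k=0$. Hence $\eta_k=0$, and (10) gives $c\times\bar p_k=0$.

As $b\ne0$, every $p_i$ lies on the line $\mathbb Rb$. A variation of $m_i$ now has rank at most one on $\mathcal E$, so $p_i=0$ as well. This gives $\mathcal E=\{0\}$, a contradiction. ∎
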